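# The limits of goodness-of-fit testing for the error distribution in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a deviation from a hypothesised error distribution can be detected in a functional linear model with scalar response. The second moment of the covariate, the norm of the slope and the error variance have known bounds, and the null hypothesis is any class of distributions with bounded Fisher information. In the $L^p$-distance of distribution functions, $2\le p\le\infty$, the minimax separation rate is exactly of order $n^{-(1+1/p)/3}$. Hence root-$n$ testing is possible in the Cramér–von Mises distance, while the rate in the Kolmogorov distance is $n^{-1/3}$. For characteristic function distances with a symmetric, integrable and unimodal weight $W$, root-$n$ testing is possible if and only if $t^2W(t)$ is bounded.

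## 1 Introduction

The subject of this paper is the power of goodness-of-fit tests for the error distribution in a functional linear model with scalar response. Neumeyer and Selk (2025b), building on Neumeyer and Selk (2025a), propose residual-based tests of Kolmogorov–Smirnov, Cramér–von Mises and characteristic function type. Under conditions on the error density and the slope estimator, their statistics have the classical root-$n$ scaling for each fixed distribution in the null hypothesis. This suggests that deviations of order $n^{-1/2}$ can be detected in all these distances, as they can when the errors are observed. We show that, in the minimax sense, this is true for the Cramér–von Mises distance and false for the Kolmogorov distance.

We assume known bounds on $E\|X\|^2$, on the norm of the slope and on the error variance. The null hypothesis may be simple or composite, provided its Fisher information is bounded. This covers testing for normality with the variance in a compact subinterval of $(0,\infty)$. The alternatives need not have a density. We obtain the following separation rates.

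| Distance | Observed errors | Functional linear model |
|---|---|---|
| $L^2$ of cdfs | $O(n^{-1/2})$ | $\asymp n^{-1/2}$ |
| $L^p$ of cdfs, $2<p<\infty$ | $O(n^{-1/2})$ | $\asymp n^{-(1+1/p)/3}$ |
| Kolmogorov | $O(n^{-1/2})$ | $\asymp n^{-1/3}$ |
| Characteristic functions, with symmetric, integrable, unimodal weight $W$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ iff $\sup_t t^2W(t)<\infty$ |

The lower bounds hold for all tests, even with bounded covariates of known distribution. All upper bounds are attained by one test, which maximizes a Cramér–von Mises type statistic over the approximate least squares slopes. It needs neither a Donsker condition nor a consistent slope estimator. An example shows that the same statistic computed from ridge residuals can stay bounded under alternatives at distance $n^{-1/4}(\log n)^{-1/2}$.

Residual empirical processes in finite-dimensional linear models are treated in Koul (2002), and characteristic function tests in Hušková and Meintanis (2007). Mammen (1996) studies how a growing dimension affects the residual process. Minimax tests in functional linear models were obtained by Hilgert et al. (2013), but for hypotheses on the slope. We are not aware of earlier separation rates for the error distribution in this model. Bounds on the $L^1$-distance between empirical and true cdfs, uniformly over one-dimensional projections, can be found in Boedihardjo (2024) and Bartl and Mendelson (2026). Our test requires a root-$n$ bound in $L^2$.

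Several ideas in the proofs come from elsewhere. The lower bounds use the second moment method for mixtures, see Ingster and Suslina (2003). A random regression function is used to hide a feature of the noise in, e.g., Wang et al. (2008). Our least favourable covariates are modelled on planted parity problems, see Feldman et al. (2018). Optimizing over a confidence set for a nuisance parameter goes back to Berger and Boos (1994), who maximize the p-value to protect the level, whereas we maximize the statistic to gain power. Lemma A.1 adapts the coordinatewise proof of the contraction principle, see Ledoux and Talagrand (1991) and Maurer (2016).

Section 2 contains the model and the construction of undetectable alternatives. Distances based on the cdf and on the characteristic function are treated in Sections 3 and 4. Section 5 gives two examples with Gaussian covariates, and Section 6 lists open questions. Auxiliary results are proved in the appendix.

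## 2 Model, assumptions and undetectable alternatives

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $(e_j)$. We observe
$$Y_i=\alpha+\langle X_i,\beta\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
and test $H_0:F\in\mathcal F_0$, where $F$ is the error cdf. For fixed constants $V,J$ we assume the following throughout.

- **(M)** The pairs $(X_i,\varepsilon_i)$ are iid, $\varepsilon_i$ is independent of $X_i$, and $\alpha\in\mathbb R$.
- **(X)** $E\|X\|^2\le1$ and $\|\beta\|\le1$.
- **(F)** $F$ belongs to the class $\mathcal E$ of centred cdfs with variance at most $V$.
- **(F0)** The class $\mathcal F_0\subset\mathcal E$ is nonempty. Each $F_0\in\mathcal F_0$ has a density $f_0$ such that $\sqrt{f_0}$ is absolutely continuous and $4\int((\sqrt{f_0})')^2\le J$.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the data distribution, and all $O_{\mathbb P}$-terms are uniform over the model.

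Integrating $f_0'=2\sqrt{f_0}(\sqrt{f_0})'$ over a half-line gives $f_0^2\le J\min(F_0,1-F_0)$. Hence $f_0(z)\le\sqrt J\min(1,\sqrt V/|z|)$ and
$$\|f_0\|_\infty+\|f_0\|_2+\|f_0'\|_2+\int(1+|z|)^3f_0(z)^2\,dz\le C. \tag{2.1}$$

Fix $\delta\in(0,1/2)$. For a distance $d$, the *separation rate* $\rho_n(d)$ is the infimum of all $\rho>0$ for which some test has both of the following properties, uniformly over (M), (X) and (F):

- It rejects with probability at most $\delta$ if $F\in\mathcal F_0$.
- It rejects with probability at least $1-\delta$ if $d(F,\mathcal F_0):=\inf_{F_0\in\mathcal F_0}d(F,F_0)\ge\rho$.

To construct alternatives, fix $F_0\in\mathcal F_0$. Choose $z_0\in\mathbb R$ and $r,c_0>0$ with $f_0\ge2c_0$ on $[z_0-3r,z_0+3r]$. Let $\psi\ne0$ be a real Schwartz function whose Fourier transform $\hat\psi$ is supported in $\{1\le|t|\le2\}$. Let $\chi$ be smooth, supported in $[-r,r]$ and equal to one near zero. For $a,h\in(0,1]$ put
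$$g(z_0+z)=ah^3\frac{d^3}{dz^3}\big[\psi(z/h)\chi(z)\big],\qquad \psi_h(z)=\psi'''\Big(\frac{z-z_0}h\Big).$$
After multiplying $\psi$ by a small constant, we have for every $N$
$$|g|\le ac_0,\qquad |g'|\le Ca/h,\qquad \|\psi'''\|_2^2\le rc_0^2/4,\qquad \|g-a\psi_h\|_2\le C_Nah^N. \tag{2.2}$$
Let $F_1$ be the cdf with density $f_1=f_0+g$. As $g$ is the third derivative of a compactly supported function, $F_1$ has the same mean and variance as $F_0$. In particular $F_1\in\mathcal E$.

Let $a$, $h$ and the covariate distribution $P_X$ depend on $n$, and let $\alpha=0$. We call $F_1$ *undetectable under $P_X$* if every sequence of tests $\phi_n$ satisfies
$$\inf_{\|\beta\|\le1}E_{\beta,F_1}[\phi_n]\le\sup_{\|\beta\|\le1}E_{\beta,F_0}[\phi_n]+o(1).$$
Since $\delta<1/2$, this implies for every distance $d$ and all large $n$ that
$$\rho_n(d)\ge d(F_1,\mathcal F_0). \tag{2.3}$$

**Theorem 2.1.** *Let $h\le n^{-1/4}$, $m\ge na^2h$ and $\tau\to0$ with $n\tau^2\to\infty$. Let $\pi=\pi_n$ be priors on $\mathcal H$ with $\pi(\|\beta\|\le1)\to1$, and define*
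$$A_t(\beta,\beta')=\frac m{16}\big|E_X\exp\big(it\langle X,\beta-\beta'\rangle/h\big)\big|.$$
*Assume that*

*(i) $nP_X(|\langle X,\beta\rangle|>\tau)\to0$ uniformly over the support of $\pi$;*

*(ii) $e^{Cn\tau^2}\sup_{1\le t\le2}E_{\pi\otimes\pi}\big[e^{A_t}I\{A_t>\eta\}\big]\to0$ for all $C,\eta>0$.*

*Then $F_1$ is undetectable under $P_X$.*

**Proof of Theorem 2.1.** Draw $\beta$ from $\pi$ and the errors from $F_\theta$, $\theta\in\{0,1\}$. It suffices to show that the total variation distance between the two laws of the data tends to zero. Let $u_\beta(x)$ be $\langle x,\beta\rangle$ clipped to $[-\tau,\tau]$. By (i) we may assume $Y_i=u_\beta(X_i)+\varepsilon_i$. Let $n$ be so large that $\tau\le r$.

*Step 1: splitting the sample.* Put $\mathcal I=[z_0-2r,z_0+2r]$. For $|u|\le\tau$ write
$$f_\theta(y-u)=q_u(y)+\big[c_0I\{y\in\mathcal I\}+\theta g(y-u)\big],\qquad q_u(y)=f_0(y-u)-c_0I\{y\in\mathcal I\}.$$
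Both summands are nonnegative, and $q_u(y)\ge f_0(y-u)/2$. The second summand is supported in $\mathcal I$ and has integral $4rc_0$ for all $u$ and $\theta$.

We reveal from which summand each observation was drawn, which can only increase the total variation distance. Set $D_i=(X_i,Y_i)$ for the first summand and $D_i=*$ for the second, and let $D=(D_1,\dots,D_n)$. The law of $(\beta,D)$ does not depend on $\theta$.

Given $(\beta,D)$, the $N\le n$ observations with $D_i=*$ are independent. For $\theta=0$ each has law $P_X\otimes\mathrm{Unif}(\mathcal I)$, which does not involve $\beta$. Their likelihood ratio between $\theta=1$ and $\theta=0$ is
$$R_\beta=\prod_{i:D_i=*}\big(1+g(Y_i-u_\beta(X_i))/c_0\big).$$
Under $\theta=0$ and for fixed $\beta,\beta'$ we have $E[R_\beta\mid D]=1$ and $E[R_\beta R_{\beta'}\mid D]=(1+\varrho)^N$, where
$$\varrho=\frac1{4rc_0^2}E_X\int g(y-u_\beta(X))\,g(y-u_{\beta'}(X))\,dy\ge-1.$$

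*Step 2: the correlation.* By (i) and (2.2), removing the clipping and replacing $g$ by $a\psi_h$ changes $\varrho$ by $o(1/n)$, uniformly over the support of $\pi$. Let $\mu$ be the probability measure on $[1,2]$ with density proportional to $t^6|\hat\psi(t)|^2$. Parseval's identity gives
$$\int\psi_h(y-u)\psi_h(y-u')\,dy=h\|\psi'''\|_2^2\int\cos\big(t(u-u')/h\big)\,\mu(dt).$$
From (2.2) and $na^2h\le m$ we get $n\varrho\le\eta_n+\int A_t\,\mu(dt)$ for a deterministic sequence $0\le\eta_n\to0$. By Jensen's inequality, for every $\eta>0$,
$$(1+\varrho)^N-1\le e^{\eta_n+\eta}-1+e^{\eta_n}\int e^{A_t}I\{A_t>\eta\}\,\mu(dt). \tag{2.4}$$

*Step 3: a truncated second moment.* Let $\ell(\beta,D)$ be the posterior density of $\beta$ given $D$ with respect to $\pi$, and let $B=\exp(18Jn\tau^2)$. Lemma A.4 gives $\mathbb P(\ell>B)\to0$. The total variation distance in the enlarged experiment is
$$\tfrac12E\Big|\int(R_\beta-1)\,\ell(\beta,D)\,\pi(d\beta)\Big|,$$
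with the expectation taken under $\theta=0$. The region $\{\ell>B\}$ contributes at most $\mathbb P(\ell>B)$. By (2.4), the integral over $\{\ell\le B\}$ has second moment at most
$$e^{\eta_n+\eta}-1+e^{\eta_n}B^2\sup_{1\le t\le2}E_{\pi\otimes\pi}\big[e^{A_t}I\{A_t>\eta\}\big].$$
By (ii) this converges to $e^\eta-1$, and $\eta$ was arbitrary. $\Box$

**Corollary 2.2.** *Let $\kappa\in(1/4,1/3]$ and $h=n^{-\kappa}$. There are $c_\kappa\in(0,1]$ and centred covariate distributions with $\|X\|\le1$ under which $F_1$ is undetectable whenever $a\le c_\kappa(nh^3)^{-1/2}$.*

**Proof of Corollary 2.2.** Put $\nu=(\kappa-1/4)/2$ and fix an integer $k>1/\nu$. Let $\xi_j^*$ be iid with density proportional to $(\sin(x/4)/x)^4$. Their variance $v$ is finite, and their characteristic function vanishes for $|t|\ge1$. Define
$$\xi_j=\xi_j^*I\{|\xi_j^*|\le n^\nu\},\qquad m=\lfloor(2vk^2h^2)^{-1}\rfloor,$$
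$$\beta=kh\sum_{j=1}^m\xi_je_j,\qquad X=\frac1k\sum_{l=1}^ks_le_{j_l}.$$
Here the $s_l$ are random signs, the $j_l$ are uniform on $\{1,\dots,m\}$, and all variables are independent.

Then $\|X\|\le1$, and $\pi(\|\beta\|\le1)\to1$ by the law of large numbers. For small $c_\kappa$ and large $n$ we have $na^2h\le c_\kappa^2h^{-2}\le m$. Condition (i) holds with $\tau=khn^\nu$, because $|\langle X,\beta\rangle|\le\tau$.

For (ii), independence of the $k$ summands of $X$ gives
$$A_t=\frac m{16}|Z_t|^k\le\frac m{16}Z_t^2,\qquad Z_t=\frac1m\sum_{j=1}^m\cos\big(t(\xi_j-\xi_j')\big).$$
For $t\ge1$ and large $n$, Chebyshev's inequality yields $E[Z_t]=|Ee^{it\xi_1}|^2\le(2vn^{-2\nu})^2\le n^{-\nu}/2$. By Hoeffding's inequality,
$$\mathbb P(|Z_t|>x)\le2e^{-mx^2/8}\qquad\text{for }x\ge n^{-\nu}.$$
Since $mn^{-k\nu}\le m/n\to0$, the event $A_t>\eta$ implies $|Z_t|>n^{-\nu}$ for large $n$. Integrating the tail bound gives
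$$E\big[e^{A_t}I\{A_t>\eta\}\big]\le E\big[e^{mZ_t^2/16}I\{|Z_t|>n^{-\nu}\}\big]\le4\exp(-mn^{-2\nu}/16).$$
Finally, $mn^{-2\nu}/(n\tau^2)\asymp n^{4\kappa-1-4\nu}=n^{4\nu}\to\infty$, so (ii) holds. $\Box$

## 3 Separation rates for distances based on the cdf

Let $d_p(F,F_0)=\|F-F_0\|_p$. By (2.1) we have $\int(F-F_0)^2dF_0\le Cd_2(F,F_0)^2$. Therefore upper bounds for $d_2$ also hold for the usual Cramér–von Mises distance.

### 3.1 A root-$n$ test

For $b\in\mathcal H$ define residuals $\hat\varepsilon_i(b)=Y_i-\overline Y_n-\langle X_i-\overline X_n,b\rangle$. Let $\hat F_{n,b}$ be their empirical cdf and $Q_n(b)=n^{-1}\sum_i\hat\varepsilon_i(b)^2$. With $K=(32V/\delta)^{1/2}$ set
$$\hat{\mathcal B}_n=\Big\{b:\ \|b\|\le1,\ Q_n(b)<\inf_{\|b'\|\le1}Q_n(b')+Kn^{-1/2}\Big\},$$
$$T_n=\sqrt n\,\sup_{b\in\hat{\mathcal B}_n}d_2(\hat F_{n,b},\mathcal F_0).$$
The set $\hat{\mathcal B}_n$ is relatively open in the unit ball and the distance is continuous in $b$, so $T_n$ is measurable.

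**Theorem 3.1.** *Under (M), (X), (F) and (F0) there are constants $c^*,C^*$, depending only on $\delta,V,J$, with the following property. For all large $n$, the test that rejects when $T_n>c^*$ has level at most $\delta$, and it has power at least $1-\delta$ whenever $d_2(F,\mathcal F_0)\ge C^*n^{-1/2}$.*

In the proof and in the appendix, $F_n$ is the empirical cdf of the errors. For $u\in\mathbb R^n$ we write
$$|u|_n^2=\frac1n\sum_{i=1}^nu_i^2,\qquad F_{n,u}(z)=\frac1n\sum_{i=1}^nI\{\varepsilon_i-u_i\le z\},\qquad F_u(z)=\frac1n\sum_{i=1}^nF(z+u_i).$$
We also use the compact set
$$\mathcal U=\big\{u=(\langle X_i-\overline X_n,v\rangle)_{i\le n}:\ \|v\|\le2,\ |u|_n^2\le2Kn^{-1/2}\big\},$$
which depends on the covariates only.

**Proof of Theorem 3.1.** Let $S_n=n^{-1}\sum_i\varepsilon_i(X_i-\overline X_n)$. As $E\|S_n\|^2\le V/n$, the event $\Omega_n=\{4\|S_n\|<Kn^{-1/2}\}$ has probability at least $1-\delta/2$. For $\|b\|\le1$ and $u_i=\langle X_i-\overline X_n,b-\beta\rangle$ we have
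$$Q_n(b)-Q_n(\beta)=|u|_n^2-2\langle S_n,b-\beta\rangle,\qquad \hat F_{n,b}(z)=F_{n,u}(z+\overline\varepsilon_n).$$
On $\Omega_n$ the first identity shows that $\beta\in\hat{\mathcal B}_n$, and that $u\in\mathcal U$ for every $b\in\hat{\mathcal B}_n$. The second identity gives, for all $F_0\in\mathcal F_0$,
$$\big|\,\|\hat F_{n,b}-F_0\|_2-\|F_{n,u}-F_0\|_2\big|\le\|f_0\|_2\,|\overline\varepsilon_n|=O_{\mathbb P}(n^{-1/2}). \tag{3.1}$$

*Level.* Let $F=F_0\in\mathcal F_0$. Since $\sum_iu_i=0$, Taylor's formula in $L^2$ yields
$$\|F_u-F_0\|_2\le\tfrac12\|f_0'\|_2\,|u|_n^2\le Cn^{-1/2},\qquad u\in\mathcal U. \tag{3.2}$$
By Lemma A.3 and (3.1), $T_n=O_{\mathbb P}(1)$ on $\Omega_n$. This determines $c^*$.

*Power.* For every $F\in\mathcal E$ we have $nE\|F_n-F\|_2^2=\int F(1-F)\le\sqrt V$. Taking $b=\beta$ in (3.1), we obtain $T_n\ge\sqrt n\,d_2(F,\mathcal F_0)-O_{\mathbb P}(1)$ on $\Omega_n$. This determines $C^*$. $\Box$

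### 3.2 Exact rates

**Theorem 3.2.** *Under (M), (X), (F) and (F0), for every $p\in[2,\infty]$,*
$$\rho_n(d_p)\asymp n^{-(1+1/p)/3}.$$
*The test of Theorem 3.1 attains all these rates.*

**Proof of Theorem 3.2.** Let $F_0\in\mathcal F_0$ and $\Delta=F-F_0$. Since $F$ is monotone and $F_0$ is $\sqrt J$-Lipschitz, $|\Delta|$ decreases with slope at most $\sqrt J$ on one side of any given point. Hence $\|\Delta\|_\infty^3\le3\sqrt J\|\Delta\|_2^2$, and
$$\|\Delta\|_p\le\|\Delta\|_2^{2/p}\|\Delta\|_\infty^{1-2/p}\le C\|\Delta\|_2^{2(1+1/p)/3}.$$
The upper bound now follows from Theorem 3.1.

For the lower bound, take $F_0,F_1$ from Section 2 and any $\tilde F\in\mathcal F_0$, with density $\tilde f$. Integration by parts and (2.1) give
$$\Big|\int(f_0-\tilde f)\psi_h\Big|\le h^{3/2}\|\psi''\|_2\,\|f_0'-\tilde f'\|_2\le Ch^{3/2}.$$
Together with (2.2) this shows, for small $h$,
$$\int(f_1-\tilde f)\psi_h\ge cah-Ch^{3/2}. \tag{3.3}$$
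On the other hand, by Hölder's inequality,
$$\int(f_1-\tilde f)\psi_h=-\int(F_1-\tilde F)\psi_h'\le Ch^{-1/p}d_p(F_1,\tilde F). \tag{3.4}$$
Apply Corollary 2.2 with $h=n^{-1/3}$ and the constant amplitude $a=c_{1/3}$. Then $d_p(F_1,\mathcal F_0)\ge ch^{1+1/p}$, and (2.3) completes the proof. $\Box$

Neumeyer and Selk (2025b) assume that the error cdf has two bounded derivatives. No uniform smoothness bound of lower order on the alternatives restores the root-$n$ rate.

**Corollary 3.3.** *Assume in addition that the null densities have uniformly bounded derivatives. Let $1<s<2$, and restrict the alternatives to densities with $|f(x)-f(y)|\le H|x-y|^{s-1}$, where $H$ exceeds the supremum of the corresponding Hölder constants over $\mathcal F_0$.*

*(i) If $s<3/2$, then $\rho_n(d_\infty)\asymp n^{-s/(2s+1)}$.*

*(ii) If $s\ge3/2$, then $\rho_n(d_\infty)\ge n^{-s/4-\eta}$ for every $\eta>0$ and all large $n$.*

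**Proof of Corollary 3.3.** Take $h=n^{-\kappa}$ and $a=ch^{s-1}$ with $c$ small. By (2.2), $f_1$ satisfies the Hölder restriction. Corollary 2.2 applies with $\kappa=1/(2s+1)$ in case (i), and with every $\kappa\in(1/4,1/3]$ in case (ii). The bound on the derivatives improves the last term of (3.3) to $Ch^2$. Thus $d_\infty(F_1,\mathcal F_0)\ge ch^s$, which gives both lower bounds.

For the upper bound, let $|\Delta|=|F-F_0|$ be maximal at $z_1$. Then $\Delta'(z_1)=0$, and so $|\Delta(z)|\ge\|\Delta\|_\infty-2H|z-z_1|^s$. It follows that $\|\Delta\|_2^2\ge c\|\Delta\|_\infty^{2+1/s}$, and Theorem 3.1 applies. $\Box$

## 4 Separation rates for distances based on the characteristic function

Let $\varphi_F$ be the characteristic function of $F$, and let
$$d_W(F,F_0)^2=\int|\varphi_F(t)-\varphi_{F_0}(t)|^2W(t)\,dt.$$
With observed errors the rate is $O(n^{-1/2})$ for every integrable weight. Neumeyer and Selk (2025b) work with weights satisfying $\int t^4W(t)\,dt<\infty$. The next theorem identifies the slowest decay compatible with root-$n$ power.

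**Theorem 4.1.** *Assume (M), (X), (F) and (F0). Let $W\ge0$ be symmetric, integrable and nonincreasing on $(0,\infty)$. Then*
$$\rho_n(d_W)=O(n^{-1/2})\quad\Longleftrightarrow\quad\sup_{t>0}t^2W(t)<\infty.$$

**Proof of Theorem 4.1.** Plancherel's identity gives $\int|\varphi_F-\varphi_{F_0}|^2t^{-2}dt=2\pi\|F-F_0\|_2^2$. If $t^2W(t)$ is bounded, then $d_W\le Cd_2$ and Theorem 3.1 applies.

Conversely, take $F_1$ with $h=n^{-1/3}$ and $a=c_{1/3}$. The Fourier transform of $\psi_h$ is supported in $\{1\le h|t|\le2\}$ and has $L^2$-norm $Ch^{1/2}$. By (3.3), Parseval's identity and the Cauchy–Schwarz inequality,
$$\int_{1\le h|t|\le2}|\varphi_{F_1}-\varphi_{\tilde F}|^2\,dt\ge ch\qquad\text{for all }\tilde F\in\mathcal F_0.$$
With $t_n=2n^{1/3}$, (2.3) therefore yields $n\rho_n(d_W)^2\ge ct_n^2W(t_n)$.

The function $t^2W(t)\le t\int W$ is bounded on bounded sets. For $t_n\le t\le t_{n+1}$ it is at most $2t_n^2W(t_n)$. So if it is unbounded, then $n\rho_n(d_W)^2$ is unbounded as well. $\Box$

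## 5 Examples with Gaussian covariates

### 5.1 A fixed covariate distribution

The covariate distributions in Corollary 2.2 change with $n$. The failure of the root-$n$ rate does not depend on this.

**Theorem 5.1.** *Let the law of $X$ be a fixed, known, centred Gaussian distribution. Suppose its covariance eigenvalues satisfy $\sum_j\lambda_j\le1$ and $\lambda_j\ge c_1j^{-\gamma}$, where $c_1>0$ and $1<\gamma<2$. In this submodel, for $2\le p\le\infty$ and large $n$,*
$$\rho_n(d_p)\ge c\,(n^\gamma\log n)^{-(1+1/p)/(\gamma+2)}.$$
*In particular, $\sqrt n\,\rho_n(d_p)\to\infty$ if $\gamma(1+2/p)<2$. Such a $\gamma$ exists for every $p>2$.*

**Proof of Theorem 5.1.** Let the $e_j$ now be the eigenvectors belonging to the $\lambda_j$. Put
$$m=\big\lceil(n^2/\log n)^{1/(\gamma+2)}\big\rceil,\quad \sigma^2=c_1m^{-\gamma},\quad h^2=\frac{\sigma^2}{2\log n},\quad a=1,\quad \tau=n^{-1/4}.$$
Then $h\asymp(n^\gamma\log n)^{-1/(\gamma+2)}$, and $nh\le m$ because $c_1\le1$.

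With independent signs $s_j$ let $\beta=\sigma\sum_{j\le m}s_j(m\lambda_j)^{-1/2}e_j$, so that $\|\beta\|\le1$. We have $\langle X,\beta\rangle\sim N(0,\sigma^2)$ with $\sigma\le n^{-1/3}$ for large $n$. This gives condition (i) of Theorem 2.1.

With $Z=m^{-1}\sum_js_js_j'$ we find $A_t=\frac m{16}n^{-2t^2(1-Z)}$. For $t\ge1$ and $Z\le1/2$ this is at most $m/n\to0$. Hence the expectation in (ii) is eventually at most $e^{m/16}\mathbb P(Z>1/2)\le e^{-m/16}$. As $m/\sqrt n\to\infty$, condition (ii) holds. The assertion follows from (2.3), (3.3) and (3.4). $\Box$

### 5.2 Residuals from a single estimator

The maximization in $T_n$ cannot be replaced by inserting a ridge estimator. Let $\Phi$ be the standard normal cdf and $m=\lfloor\sqrt n/2\rfloor$. Let $X\sim N(0,m^{-1}\mathrm{Id})$ on the span of $e_1,\dots,e_m$, and let $\beta=e_1/2$. Fix a smooth, even, compactly supported $\chi_0\ne0$ with $|\chi_0|+|\chi_0'|\le\Phi'$, and put
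$$F(z)=\Phi(z)+h\chi_0(z)\sin(z/h),\qquad h=(9m\log n)^{-1/2}.$$
This cdf has a symmetric density bounded by $2\Phi'$, and its variance tends to one. Moreover, $d_2(F,\Phi)\asymp n^{-1/4}(\log n)^{-1/2}$.

**Proposition 5.2.** *In this model let $\hat\beta$ minimize $Q_n(b)+\lambda\|b\|^2$, where $\lambda>0$ may depend arbitrarily on the data. Then $\sqrt n\,\|\hat F_{n,\hat\beta}-\Phi\|_2=O_{\mathbb P}(1)$.*

**Proof of Proposition 5.2.** Since $m/n\to0$, the sample covariance matrix satisfies $m\hat\Gamma=\mathrm{Id}+o_{\mathbb P}(1)$ in operator norm. Given the errors, $Z=mS_n$ is a centred isotropic Gaussian vector, and one obtains $\|Z\|^2\to1/4$ and $\langle Z,\beta\rangle\to0$ in probability. From $\hat\beta=(\hat\Gamma+\lambda)^{-1}(\hat\Gamma\beta+S_n)$ we get, uniformly in $\lambda$,
$$v:=\hat\beta-\beta=\omega Z-(1-\omega)\beta+o_{\mathbb P}(1),\qquad \omega=(1+m\lambda)^{-1}.$$
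Thus, with probability tending to one, $1/9\le\|v\|^2\le1$, and $u=(\langle X_j-\overline X_n,v\rangle)_j$ lies in $\mathcal U$, defined with $K=3$.

By (3.1) and Lemma A.3 it remains to bound $\|F_u-\Phi\|_2$. We apply (3.2) to the summand $\Phi$ of $F$, and use $\|\chi_0(\cdot+u_j)-\chi_0\|_2\le C|u_j|$ for the other summand. This gives
$$\|F_u-\Phi\|_2\le C|u|_n^2+Ch|u|_n+Ch\Big|\frac1n\sum_{j=1}^ne^{i\langle X_j,v\rangle/h}\Big|.$$
The first two terms are $O(n^{-1/2})$. By symmetrization and the classical contraction principle for the $1/h$-Lipschitz functions $\sin(\cdot/h)$ and $\cos(\cdot/h)-1$, the last average equals
$$\exp\big(-\|v\|^2/(2mh^2)\big)+O_{\mathbb P}(h^{-1}n^{-1/2}),$$
uniformly in $\|v\|\le1$. For $\|v\|^2\ge1/9$ the exponential is at most $n^{-1/2}$. $\Box$

## 6 Conclusion and future work

Under (M), (X), (F) and (F0), the choice of distance decides whether an infinite-dimensional slope slows down goodness-of-fit testing. Among the $L^p$-distances with $p\ge2$, only $p=2$ allows the parametric rate. Among monotone weights for characteristic functions, the boundary is $W(t)\asymp t^{-2}$. These uniform statements do not contradict limit theorems for a fixed data distribution.

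The test of Theorem 3.1 is a theoretical benchmark. Its critical value is not explicit, and computing $T_n$ is a nonconvex problem. We do not know whether a polynomial-time test attains the same rates. In Corollary 3.3(ii) and Theorem 5.1 we have proved lower bounds only.

## A Auxiliary results

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent, bounded, centred processes on $\mathbb R$ with continuous paths. Let $\zeta\ge0$ be integrable. Suppose that, for each $i$ and each fixed $x_0$, the variable*
$$\sup_{x\ne x_0}\frac{|\xi_i(x)-\xi_i(x_0)|}{|x-x_0|}$$
*is stochastically dominated by $\zeta$. Then for compact $U\subset\mathbb R^n$,*
$$E\sup_{u\in U}\sum_i\xi_i(u_i)\le2E\sup_{u\in U}\sum_is_i\zeta_iu_i,$$
*where the signs $s_i$ and the copies $\zeta_i$ of $\zeta$ are all independent.*

**Proof of Lemma A.1.** We replace one summand at a time, conditioning on all others. It suffices to show, for a deterministic continuous function $A$ on $U$, that
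$$E\max_u[A(u)+\xi_i(u_i)]\le E\max_u[A(u)+2s_i\zeta_iu_i].$$
Let $u^*$ maximize $A$, and put $S(x)=\max_u[A(u)-A(u^*)+x(u_i-u_i^*)]$. The function $S$ is convex and nonnegative, with $S(0)=0$. Hence $\max(S(x),S(-x))$ is nondecreasing in $x\ge0$, and it is at most $\frac12(S(2x)+S(-2x))$.

Subtracting the centred variable $\xi_i(u_i^*)$ and using the assumption at $x_0=u_i^*$, we obtain
$$E\max_u[A(u)+\xi_i(u_i)]\le A(u^*)+E\max(S(\zeta),S(-\zeta))\le A(u^*)+ES(2s_i\zeta_i).$$
The last expression equals $E\max_u[A(u)+2s_i\zeta_iu_i]$. $\Box$

**Lemma A.2.** *For $n\ge16$ there is a subspace of $L^2(\mathbb R)$ of dimension at most $2\sqrt n$, consisting of compactly supported functions, whose orthogonal projection $\Pi$ satisfies*
$$\|H-F_0\|_2\le C\|\Pi(H-F_0)\|_2+Cn^{-1/2}\Big(1+\int|z|\,dH(z)\Big)$$
*for every cdf $H$ with finite mean and every $F_0$ as in (F0).*

**Proof of Lemma A.2.** Let $k=\lceil\sqrt n\rceil$. The points $\pm((k/l)^2-1)$, $l=1,\dots,k$, delimit $2(k-1)$ intervals $I_j$, which we number from left to right. We take the span of their indicators.

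The interval between the points with indices $l$ and $l+1$ has length between $k^2/(2l^3)$ and $2k^2/l^3$. Thus neighbouring intervals have comparable lengths, and $|I_j|\le16(1+|z|)^{3/2}/k$ for $z\in I_j$. With $p_j=\int_{I_j}f_0$, the Cauchy–Schwarz inequality and (2.1) give
$$\sum_j|I_j|p_j^2\le\sum_j|I_j|^2\int_{I_j}f_0^2\le C/n.$$

Let $\Delta_j$ be the average of $\Delta=H-F_0$ over $I_j$, so that $\|\Pi\Delta\|_2^2=\sum_j|I_j|\Delta_j^2$. If $I_j$ is not one of the two outermost intervals, monotonicity gives, for $z\in I_j$,
$$\Delta_{j-1}-p_{j-1}-p_j\le\Delta(z)\le\Delta_{j+1}+p_j+p_{j+1}.$$
These intervals therefore contribute at most $C\|\Pi\Delta\|_2^2+C/n$ to $\|\Delta\|_2^2$. Outside them we have $|z|\ge n/8$ and $|\Delta(z)|\le(\sqrt V+\int|x|\,dH(x))/|z|$. Integrating the square of this bound completes the proof. $\Box$

**Lemma A.3.** *Assume (M), (X) and (F), let $F$ have a density bounded by $L$, and let $F_0$ be as in (F0). Define $\mathcal U$ with any fixed $K>0$. Then, uniformly in $u\in\mathcal U$,*
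$$\|F_{n,u}-F_0\|_2\le C\|F_u-F_0\|_2+O_{\mathbb P}(n^{-1/2}),$$
*with constants depending only on $K,L,V,J$.*

**Proof of Lemma A.3.** Write $\tilde x$ for $x$ clipped to $[-1,1]$, applied coordinatewise to vectors. Both $\|F_{n,u}-F_{n,\tilde u}\|_2$ and $\|F_u-F_{\tilde u}\|_2$ are at most
$$n^{-1}\sum_i|u_i-\tilde u_i|^{1/2}\le|u|_n^2\le2Kn^{-1/2}.$$
Apply Lemma A.2 with $H=F_{n,\tilde u}$, whose first absolute moment is at most $1+n^{-1}\sum_i|\varepsilon_i|$. Since $\|F_n-F\|_2=O_{\mathbb P}(n^{-1/2})$, it remains to show that
$$\sup_{u\in\mathcal U}\|\Pi N_u\|_2=O_{\mathbb P}(n^{-1/2}),\qquad N_u=F_{n,\tilde u}-F_{\tilde u}-F_n+F. \tag{A.1}$$

We condition on the covariates. Let $\mathcal N$ be a $\frac12$-net of the unit sphere in the range of $\Pi$, with $|\mathcal N|\le5^{2\sqrt n}$. Then $\|\Pi N_u\|_2\le2\max_{w\in\mathcal N}|\int wN_u|$. Fix $w\in\mathcal N$ and set $G(x)=\int_x^\infty w$. We have $n\int wN_u=\sum_i\xi_i(u_i)$, where
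$$\xi_i(x)=G(\varepsilon_i-\tilde x)-G(\varepsilon_i)-E[G(\varepsilon_i-\tilde x)-G(\varepsilon_i)].$$
From $\|G'\|_2=1$ we get $|\xi_i|\le2$ and $\operatorname{Var}\xi_i(x)\le L\|G(\cdot-\tilde x)-G\|_2^2\le Lx^2$. Thus
$$\sigma^2:=\sup_{u\in\mathcal U}\sum_i\operatorname{Var}\xi_i(u_i)\le2KL\sqrt n.$$

Let $M(x)=\sup_{y\ne x}|G(y)-G(x)|/|y-x|$. This function is bounded by the uncentred Hardy–Littlewood maximal function of $w$. The maximal operator is bounded on $L^2$, so $\|M\|_2\le C$. For fixed $x_0$,
$$\sup_{x\ne x_0}\frac{|\xi_i(x)-\xi_i(x_0)|}{|x-x_0|}\le M(\varepsilon_i-\tilde x_0)+\sqrt L\,\|M\|_2.$$
Moreover, $\mathbb P(M(\varepsilon_i-\tilde x_0)>t)\le\min(1,L\,\mathrm{Leb}\{M>t\})$. The right side does not depend on $x_0$, and it is the tail of a variable with second moment at most $L\|M\|_2^2$. Hence Lemma A.1 applies to $\pm\xi_i$ with $E\zeta^2\le CL$. For $Z_w=\sup_{u\in\mathcal U}|\sum_i\xi_i(u_i)|$ it gives
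$$EZ_w\le8E\Big\|\sum_is_i\zeta_i(X_i-\overline X_n)\Big\|\le C\Big(\sum_i\|X_i\|^2\Big)^{1/2}.$$

We now use Talagrand's inequality for suprema of sums of independent centred variables (Talagrand 1996; Massart 2000). For summands bounded by 2 it states that, with a universal constant $C$ and for all $x>0$,
$$\mathbb P\big(Z_w>C(EZ_w+\sigma\sqrt x+x)\big)\le e^{-x}.$$
Take $x=5\sqrt n$ and a union bound over $\mathcal N$. With conditional probability at least $1-e^{-\sqrt n}$,
$$\max_{w\in\mathcal N}Z_w\le C\Big(\sum_i\|X_i\|^2\Big)^{1/2}+C\sqrt n.$$
By (X) the right side is $O_{\mathbb P}(\sqrt n)$, which proves (A.1). $\Box$

**Lemma A.4.** *In the proof of Theorem 2.1 we have $E\sqrt{\ell(\beta,D)}\le\exp(8Jn\tau^2)$. Consequently $\mathbb P(\ell>B)\le\exp(-Jn\tau^2)$.*

**Proof of Lemma A.4.** For $|u|\le\tau$ we have $q_u-q_0=f_0(\cdot-u)-f_0$ and $q_u\ge f_0(\cdot-u)/2$. Therefore
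$$\big(\sqrt{q_u(y)}-\sqrt{q_0(y)}\big)^2\le2\big(\sqrt{f_0(y-u)}-\sqrt{f_0(y)}\big)^2\le\omega(y):=2\tau\int_{y-\tau}^{y+\tau}\big((\sqrt{f_0})'\big)^2,$$
and $\int\omega\le J\tau^2$. With $\bar q=q_0+\omega$ it follows that
$$|q_u-\bar q|\le2\sqrt{q_0\omega}+2\omega\le4\sqrt{\bar q\,\omega}.$$

We take densities with respect to the sum of $P_X\otimes\mathrm{Leb}$ and a unit mass at $*$. Given $\beta$, the density $p_\beta$ of $D_i$ equals $q_{u_\beta(x)}(y)$ at $(x,y)$ and $4rc_0$ at $*$. Define $\bar p$ in the same way, with $\bar q$ in place of $q_{u_\beta(x)}$. Then $1\le\int\bar p\le1+J\tau^2$, and
$$\int\frac{p_\beta^2}{\bar p}=\int\frac{(p_\beta-\bar p)^2}{\bar p}+2-\int\bar p\le1+15J\tau^2.$$
Let $p_\pi=\int p_\beta^{\otimes n}\,\pi(d\beta)$, so that $\ell=p_\beta^{\otimes n}(D)/p_\pi(D)$. By the Cauchy–Schwarz inequality,
$$\big(E\sqrt\ell\big)^2\le E\Big[\frac{p_\beta^{\otimes n}(D)}{\bar p^{\otimes n}(D)}\Big]\,E\Big[\frac{\bar p^{\otimes n}(D)}{p_\pi(D)}\Big]\le(1+15J\tau^2)^n(1+J\tau^2)^n\le e^{16Jn\tau^2}.$$
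The second assertion follows from Markov's inequality. $\Box$

## References

Bartl D, Mendelson S (2026) On the structure of marginals in high dimensions. arXiv:2603.17291

Berger RL, Boos DD (1994) P values maximized over a confidence set for the nuisance parameter. J Amer Statist Assoc 89:1012–1016

Boedihardjo MT (2024) Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666

Feldman V, Perkins W, Vempala S (2018) On the complexity of random satisfiability problems with planted solutions. SIAM J Comput 47:1294–1338

Hilgert N, Mas A, Verzelen N (2013) Minimax adaptive tests for the functional linear model. Ann Statist 41:838–869

Hušková M, Meintanis SG (2007) Omnibus tests for the error distribution in the linear regression model. Statistics 41:363–376

Ingster YI, Suslina IA (2003) Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer

Koul HL (2002) Weighted Empirical Processes in Dynamic Nonlinear Models. Springer

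Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer

Mammen E (1996) Empirical process of residuals for high-dimensional linear models. Ann Statist 24:307–335

Massart P (2000) About the constants in Talagrand's concentration inequalities for empirical processes. Ann Probab 28:863–884

Maurer A (2016) A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251

Neumeyer N, Selk L (2025a) Testing for changes in the error distribution in functional linear models. arXiv:2411.04522

Neumeyer N, Selk L (2025b) Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137

Talagrand M (1996) New concentration inequalities in product spaces. Invent Math 126:505–563

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Statist 36:646–664
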